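\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\hr}{\mathcal{H}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\U}{\mathfrak{U}}
\newcommand{\idn}{\mathbf{1}}
\newcommand{\code}[1]{\overline{#1}}
\newcommand{\trd}[1]{\left\|#1\right\|_{\rm Tr}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{pf}[1][Proof]
  {\par\smallskip\noindent{\bf #1.}\ }{\hfill$\Box$\par\medskip}

\begin{document}
\title{Exact Halting Spaces and a Short Proof of Strong Universality
for Quantum Turing Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\markboth{Exact Halting Spaces and Strong Universality (January 2027)}{}
\maketitle

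\begin{abstract}
M\"uller proved that a single quantum Turing machine (QTM) can reproduce
every output of every other QTM to any accuracy, with constant overhead in
input length, while halting with certainty at a definite time. We give a
short proof of this theorem in the same model: Bernstein--Vazirani machines
with computable amplitudes and exact halting.

The proof rests on the observation that the halting spaces of any one
machine can be computed exactly, because the algebraic relations among its
amplitudes have a finite description. This removes the need for approximate
halting spaces, their perturbation theory, and prefix coding. With one more
lemma we also prove, for inputs of finite length, the version with an extra
parameter that is sketched in M\"uller's paper. Invariance of quantum
Kolmogorov complexity follows, both for fixed error (with an arbitrarily
small increase of the tolerance) and for approximation schemes.
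\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{lgorithmic} information theory begins with the fact that
one computer can imitate any other after reading a fixed preamble. The
length of a shortest program is therefore, up to a constant, a property of
the object described and not of the machine.

The quantum Turing machine (QTM) was introduced by Deutsch~\cite{Deutsch}
and developed by Bernstein and Vazirani~\cite{BV}. Berthiaume, van Dam and
Laplante~\cite{BDL} used it to define the Kolmogorov complexity of a quantum
state. The universality theorem which this definition requires was proved by
M\"uller~\cite{Mueller}. The purpose of this paper is to give a much shorter
proof of his theorem.

\subsection{Quantum Turing Machines and Exact Halting}
In~\cite{BV,Mueller}, a QTM halts at time $t$ if its control is in the final
state with probability one at time $t$, and with probability zero at all
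earlier times. On inputs that admit no such $t$, the output is undefined.

An arbitrarily small error can destroy this property. A universal machine
has only finitely many amplitudes, so in general it imitates another machine
only approximately. If it simply waited for the imitated control to reach the
final state, its own halting would be approximate too, and it would have no
output.

\subsection{Earlier Work on Universality and Invariance}
The universal QTM of~\cite{BV} receives the number of steps to be simulated
as part of its input. This is too expensive for Kolmogorov complexity, where
the overhead has to be constant.

M\"uller~\cite{Mueller,Thesis} showed that the running time can be stored in
the input at constant cost. He starts from the fact, noted in~\cite{Brudno},
that inputs with different halting times lie in orthogonal subspaces. Most of
his proof deals with the problem that numerical simulation does not determine
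these subspaces. He constructs approximate halting spaces from coverings of
the unit sphere and a search for interpolating subspaces. He then bounds
their total dimension by almost-orthogonality, labels them with an online
prefix code, and connects different accuracies by an infinite product of
isometries.

We know of no simpler proof in the literature. Epstein's
paper~\cite{Epstein} simplifies a different theorem of M\"uller, on the
quantum complexity of classical strings, and takes strong universality as
given. Lemus et al.~\cite{Lemus} study Kolmogorov complexity for machines
with deterministic control, where the above difficulty does not arise.

\subsection{Main Theorems}
We prove the two main theorems of~\cite{Mueller}, with one machine $\U$ for
both. The notation is explained in Section~\ref{SecFramework}.

\begin{theorem}[Strong Universality]
\label{ThmUniversal}
There is a fixed-length QTM $\U$ with the following property. To each QTM $M$
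belongs a constant $c_M$ such that, whenever $M(\sigma)$ is defined, some
qubit string $\sigma_M$ with $\ell(\sigma_M)\le\ell(\sigma)+c_M$ satisfies
\[
  \trd{\U(\sigma_M,\delta)-M(\sigma)}<\delta
  \qquad\text{for all }\delta\in\Q^+ .
\]
\end{theorem}

The input $\sigma$ may be mixed and of indeterminate length, and a single
$\sigma_M$ serves for all $\delta$.

\begin{theorem}[Invariance]
\label{ThmInvariance}
For each QTM $M$ and all rationals $0<\delta<\Delta$ there are constants
$c_M$ and $c_{M,\delta,\Delta}$ such that all qubit strings $\rho$ satisfy
\begin{align*}
  QC_\U(\rho)&\le QC_M(\rho)+c_M,\\
  QC^\Delta_\U(\rho)&\le QC^\delta_M(\rho)+c_{M,\delta,\Delta}.
\end{align*}
\end{theorem}

\subsection{Ideas of Proof}
We keep M\"uller's outline: compress the input within its halting space,
recover the halting time from the compressed input, and simulate for that
long. Two changes make the outline easy to carry out.
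\begin{itemize}
\item {\em The halting spaces are computed exactly.} The constant $c_M$ can
pay for any finite amount of information about $M$. By Hilbert's basis
theorem, finitely many polynomial relations among the amplitudes of $M$
imply all the others. Given these, equality is decidable in the field
generated by the amplitudes, and Gaussian elimination yields the halting
spaces.
\item {\em The halting spaces are placed side by side.} Their dimensions add
up to at most the dimension of the input space. They can therefore be mapped
onto consecutive intervals of computational basis vectors. To learn the
halting time, $\U$ asks which interval contains its input. The answer is
certain, so the question leaves the input intact.
\end{itemize}
After that, a single approximation produces the output. The universal machine
of~\cite{BV} is not needed.

The first inequality of Theorem~\ref{ThmInvariance} requires one input to
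reveal infinitely many halting times. M\"uller sketches an argument in which
they are found by measurements that $\U$ can perform without error. We
realize this idea by a single change of basis (Lemma~\ref{LemStraight}). It
is obtained as a limit, in the manner of his fine-tuning maps and of
approximate intertwining in operator algebras~\cite{Elliott}.

Exact computation in finitely generated fields is classical~\cite{FS}.
Adleman, DeMarrais and Huang~\cite{ADH} and Yamakami and Yao~\cite{YY} treat
the amplitudes of a QTM symbolically in their work on complexity classes, and
Blondel et al.~\cite{BJKP} use Noetherianity to decide questions about
quantum automata. Our contribution is to apply this kind of exact computation
to halting spaces, and the resulting proof.

\section{Mathematical Framework and Formalism}
\label{SecFramework}
The first two subsections recall the model of~\cite{Mueller}. The third
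collects standard facts about programming a QTM.

\subsection{Qubit Strings and Quantum Turing Machines}
For a finite set $S$ of words, $\C^S$ is the Hilbert space with orthonormal
basis $(|x\rangle)_{x\in S}$. Let $\hr_m:=\C^{\{0,1\}^m}$. We also label its
basis vectors by $0,\ldots,2^m-1$. A {\em qubit string} is a density operator
$\sigma$ on $\bigoplus_{m\ge0}\hr_m$. Its {\em length} $\ell(\sigma)$ is the
least $n\le\infty$ such that $\sigma$ is supported in
$\bigoplus_{m\le n}\hr_m$.

For a binary word $w$, we write $w\otimes\sigma$ for $\sigma$ preceded by
$w$. The empty word is $\lambda$. As in~\cite{Brudno}, parameters are passed
as classical prefixes: we fix a computable prefix code $a\mapsto\code a$ for
$\Q^+\supset\N$ and put $(\sigma,a):=\code a\otimes\sigma$.

A QTM $M$ has a finite control, one head, and a two-way infinite tape with an
input track and an output track, both over $\Gamma:=\{0,1,\#\}$. Its finitely
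many transition amplitudes are polynomial-time computable complex numbers,
and they generate a unitary time evolution $V$. Initially the input is
written on the input track from position $0$ on, everything else is blank
($\#$), the head is at $0$, and the control is in the initial state.

Let $F$ project onto the configurations whose control is in the final state.
The machine {\em halts at time} $t\ge1$ if its states $\omega_s$ at times $s$
satisfy
\begin{equation}
\label{EqHalt}
  {\rm Tr}(F\omega_s)=0\quad(0\le s<t),\qquad {\rm Tr}(F\omega_t)=1 .
\end{equation}
The output $M(\sigma)$ is then obtained by applying a fixed reading operation
$\mathcal R$ to the state of the output track. We use only that $\mathcal R$
is completely positive and trace preserving. A {\em fixed-length} QTM is a
QTM restricted to inputs supported in a single $\hr_m$, with $m$ arbitrary.

\subsection{Quantum Kolmogorov Complexity}
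The trace distance is
$\trd{\rho-\sigma}:=\frac12{\rm Tr}|\rho-\sigma|$. It is jointly convex, it
does not increase under quantum operations, and for pure states it is at most
the norm distance of the unit vectors~\cite[Ch.~9]{NC}. With
$\min\emptyset=\infty$, define
\begin{align*}
 QC^\delta_M(\rho)&:=\min\{\ell(\sigma):\trd{M(\sigma)-\rho}<\delta\},\\
 QC_M(\rho)&:=\min\{\ell(\sigma):
   \trd{M(\sigma,k)-\rho}<\tfrac1k\ \ \forall k\in\N\}.
\end{align*}

\subsection{Circuits and Procedures}
We use the near-trivial unitaries of~\cite{BV}, with the angle of~\cite{ADH}.
Let $e^{i\theta}=(3+4i)/5$. For distinct $x,y\in\Gamma^N$, let $\Phi_x$
multiply $|x\rangle$ by $e^{i\theta}$, and let $R_{xy}$ rotate the plane of
$|x\rangle,|y\rangle$ by $\theta$. Both fix all other basis vectors. These
maps and their inverses are called {\em gates}. A {\em circuit} is a finite
product of gates.

\begin{lemma}[Density]
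\label{LemDense}
Let $S\subset\Gamma^N$. The circuits whose gates involve only words of $S$
are dense in the unitary group of $\C^S$.
\end{lemma}
\begin{pf}
Since $2\cos\theta=6/5$ is not an algebraic integer, $\theta/\pi$ is
irrational. So powers of gates approximate all phase shifts and all rotations
of coordinate planes. These generate the unitary group: make the first column
of a given unitary real by phase shifts, rotate it into the first basis
vector, and continue by induction.
\end{pf}

A matrix is {\em computable} from certain data if an algorithm, given the
data, finds its entries to any requested accuracy. Products, norms, and the
Gram--Schmidt process on independent vectors preserve computability. A true
strict inequality between computable reals can be confirmed in finite time.
Hence a circuit that approximates a computable matrix within a strict bound
can be found, if one exists, by trying all candidates in parallel. All
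searches below run in a fixed order, so their results are reproducible.

\begin{definition}[Procedure]
A {\em procedure} is a deterministic classical algorithm that directs a row
of memory cells, each with state space $\C^\Gamma$. On input $(\varphi,a)$,
where $\varphi$ is a density operator on $\hr_m$ and $a\in\Q^+$, the
algorithm is given $m$ and $a$, and the memory holds $\varphi$ followed by
blanks. There are three commands.
\begin{itemize}
\item {\em Apply} a gate to the first $N$ cells.
\item {\em Test} a set $S\subset\Gamma^N$. The answer is yes if the state of
the first $N$ cells is supported in $\C^S$, and no if it is supported in the
orthogonal complement. The state is unchanged. In any other case the run is
undefined.
\item {\em Stop} with radius $r$. The {\em result} is the state of the first
$2r+1$ cells, placed at positions $-r,\ldots,r$ of an otherwise blank track.
\end{itemize}
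\end{definition}

\begin{lemma}[Running a Procedure]
\label{LemRun}
There is a fixed-length QTM $\U$, and for each procedure $p$ a binary word
$s_p$, such that the following holds. If the run of $p$ on $(\varphi,a)$ is
defined and stops, then $\U$ halts on $(s_p\otimes\varphi,a)$ in the sense
of~(\ref{EqHalt}), with the result of $p$ on its output track.
\end{lemma}

This is ordinary reversible programming. Nothing is approximated, and in a
defined run the classical algorithm follows a single path. The construction
is given in the Appendix. From now on, $\U$ denotes this machine.

\section{Construction of a Strongly Universal QTM}
\label{SecConstruction}
Fix a QTM $M$. The algorithms in this section may depend on $M$.

\subsection{Exact Computation of the Halting Subspaces}
Let $\alpha=(\alpha_1,\ldots,\alpha_q)$ list the transition amplitudes of $M$
and their complex conjugates, and let $\K:=\Q(\alpha)$. We represent elements
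of $\K$ as quotients $f(\alpha)/g(\alpha)$ with
$f,g\in\Q[x_1,\ldots,x_q]$. Field operations and conjugation can be performed
on these representations. So can comparison with zero:

\begin{lemma}[Zero Test]
\label{LemZero}
There is an algorithm that decides, given $f\in\Q[x_1,\ldots,x_q]$, whether
$f(\alpha)=0$.
\end{lemma}
\begin{pf}
The polynomials vanishing at $\alpha$ form an ideal. By Hilbert's basis
theorem it has finitely many generators $g_1,\ldots,g_e$, which we build into
the algorithm. Run two searches in parallel. One enumerates all polynomials
$\sum_i h_ig_i$ until it meets $f$. The other approximates $f(\alpha)$ until
it confirms $|f(\alpha)|>0$. Exactly one of them succeeds.
\end{pf}

Let $z_0,z_1,\ldots$ be the binary words, ordered by length and then
lexicographically. For $m\ge1$ and a binary word $w$, let $J_w$ be the
isometry on $\hr_m$ that sends $|i\rangle$ to the initial configuration of
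$M$ on $wz_i$. All words shorter than $m$ occur among
$z_0,\ldots,z_{2^m-1}$. So the relabelling $z_i\mapsto i$ turns a qubit
string $\sigma$ of finite length into a density operator
\[
  \sigma'\ \text{ on }\ \hr_m,\qquad m:=\ell(\sigma)+1,
\]
and $J_w\sigma'J_w^*$ is the initial state of $M$ on $w\otimes\sigma$.
Suppressing $m$ in the notation, define the {\em halting space} $L_w(t)$ as
the space of all $\psi\in\hr_m$ with
\begin{equation}
\label{EqSystem}
  FV^sJ_w\psi=0\quad(0\le s<t),\qquad(\idn-F)V^tJ_w\psi=0 .
\end{equation}

\begin{lemma}[Halting Subspaces]
\label{LemHalt}
\mbox{}
\begin{itemize}
\item[(a)] If $M$ halts at time $t$ on $w\otimes\sigma$, then $\sigma'$ is
supported in $L_w(t)$.
\item[(b)] $L_w(t)\perp L_w(t')$ for $t\ne t'$.
\item[(c)] An algorithm, given $m,w,t$, finds a basis of $L_w(t)$ with
coordinates in $\K$. In particular, it finds the dimension and a computable
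orthonormal basis.
\end{itemize}
\end{lemma}
\begin{pf}
(a) An average of probabilities with positive weights is $0$ or $1$ only if
all of them are. So each eigenvector of $\sigma'$ with positive eigenvalue
satisfies~(\ref{EqHalt}), which for a vector is~(\ref{EqSystem}).

(b) For $t<t'$, the isometry $V^tJ_w$ maps $L_w(t)$ into the range of $F$ and
$L_w(t')$ into its kernel.

(c) Only finitely many configurations can be reached in $t$ steps from the
$2^m$ initial ones. Each entry of $V^sJ_w$ is a sum over computation paths of
products of amplitudes. Thus~(\ref{EqSystem}) is a finite linear system over
$\K$ that can be written down. Solve it by Gaussian elimination, choosing
pivots with Lemma~\ref{LemZero}, and then apply Gram--Schmidt.
\end{pf}

\subsection{Decompression and Simulation}
Once the halting time is known, one circuit does the remaining work.

\begin{lemma}[Final Step]
\label{LemFinal}
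Suppose a procedure knows $w$, $t$, $\delta\in\Q^+$ and a set
$S\subset\{0,1\}^m$, and can compute an isometry $D:\C^S\to\hr_m$. Suppose
its memory holds a state $\varphi$ on $\C^S$, followed by blanks, where
$D\varphi D^*=\sigma'$ and $M$ halts at time $t$ on $w\otimes\sigma$. Then
the procedure can stop, without knowing $\varphi$, with a result $\chi$ such
that
\[
  \trd{\mathcal R(\chi)-M(w\otimes\sigma)}<\delta .
\]
\end{lemma}
\begin{pf}
Put $T:=V^tJ_wD$ and $r:=t+m+\ell(w)$. The configurations occurring in the
range of $T$ have their head and all non-blank symbols in $[-r,r]$. Write
each of them as a word of a fixed length $N$: first the $2r+1$ symbols of the
output track, then a code for the input track, head and control. Regard
$\C^S$ as a subspace of $\C^{\Gamma^N}$ by appending blanks.

Now $T$ is a computable isometry from $\C^S$ into $\C^{\Gamma^N}$, and it
extends to a unitary. By Lemma~\ref{LemDense}, the procedure can find a
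circuit $G$ with $\|G|_{\C^S}-T\|<\delta$. It applies $G$ and stops with
radius $r$. We have $\trd{G\varphi G^*-T\varphi T^*}<\delta$ for pure
$\varphi$, and hence for mixed $\varphi$ by convexity. Since $T\varphi T^*$
is the state of $M$ at its halting time, the claim follows by tracing out all
but the first $2r+1$ cells and applying $\mathcal R$.
\end{pf}

\subsection{Proof of the Strong Universality Property}
\begin{pf}[Proof of Theorem~\ref{ThmUniversal}]
For given $m$, let $d_t:=\dim L_\lambda(t)$ and
\[
  S_t:=\{\,i:\ d_1+\dots+d_{t-1}\le i<d_1+\dots+d_t\,\}.
\]
Lemma~\ref{LemHalt}(b) gives $\sum_td_t\le2^m$, so the $S_t$ are disjoint
sets of basis labels of $\hr_m$. Let $D_t$ map the basis vectors of
$\C^{S_t}$, in order, to the orthonormal basis of $L_\lambda(t)$ from
Lemma~\ref{LemHalt}(c). Both $S_t$ and $D_t$ are computable from $m$ and $t$.
Let $p$ be the following procedure, with parameter $\delta$.
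\begin{itemize}
\item[(1)] For $t=1,2,\ldots$, test $S_t$, until the answer is yes.
\item[(2)] Finish by Lemma~\ref{LemFinal}, with $w=\lambda$, $D=D_t$ and
accuracy $\delta$.
\end{itemize}

Suppose $M$ halts on $\sigma$ at time $\tau$. We may assume that
$\ell(\sigma)$ is finite. Otherwise replace $\sigma$ by its reduced state on
the first $\tau$ cells, since $M$ reads no other part of it. With
$m=\ell(\sigma)+1$, put
\[
  \varphi:=D_\tau^*\,\sigma'D_\tau,\qquad \sigma_M:=s_p\otimes\varphi .
\]
By Lemma~\ref{LemHalt}(a), $\varphi$ is a state on
$\C^{S_\tau}\subset\hr_m$ with $D_\tau\varphi D_\tau^*=\sigma'$. The tests
therefore answer no for $t<\tau$ and yes for $t=\tau$. By
Lemmas~\ref{LemRun} and~\ref{LemFinal}, $\U(\sigma_M,\delta)$ is defined and
has trace distance less than $\delta$ from $M(\sigma)$. The string $\sigma_M$
does not depend on $\delta$, and its length is $\ell(\sigma)+\ell(s_p)+1$.
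\end{pf}

\subsection{Parameters and Proof of the Invariance Property}
For the complexity $QC$, the same input is run with every parameter $k$, and
its halting time depends on $k$. The halting spaces of all parameters now
split $\hr_m$ into a tree of subspaces. The next lemma makes every level of
such a tree accessible to tests.

\begin{lemma}[Straightening a Tree of Subspaces]
\label{LemStraight}
Let $X_v$, $v\in\{0,1\}^*$, be subspaces with $X_\lambda=\hr_m$ and
orthogonal decompositions $X_v=X_{v0}\oplus X_{v1}$. Suppose an algorithm
gives the dimension and a computable orthonormal basis of each $X_v$. From it
one can compute a unitary $W$ on $\hr_m$, circuits $C_1,C_2,\ldots$ on
$\hr_m$, and sets $S_v\subset\{0,1\}^m$ with $S_v=S_{v0}\sqcup S_{v1}$, such
that
\[
  C_jWX_v=\C^{S_v}\qquad\text{whenever }\ell(v)=j .
\]
\end{lemma}
\begin{pf}
Let $S_\lambda:=\{0,1\}^m$. Let $S_{v0}$ consist of the first $\dim X_{v0}$
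elements of $S_v$, and $S_{v1}$ of the others. Call $\C^{S_v}$ a {\em block}
of level $\ell(v)$. Matching orthonormal bases gives computable unitaries
$B_0=\idn,B_1,B_2,\ldots$ with $B_jX_v=\C^{S_v}$ for $\ell(v)=j$, and hence
for $\ell(v)\le j$.

The unitary $B_jB_{j-1}^*$ preserves each block of level $j-1$. Applying
Lemma~\ref{LemDense} to these blocks separately, we find a circuit $G_j$ that
preserves them too and satisfies $\|G_j-B_jB_{j-1}^*\|<2^{-j}$. Put
\[
  C_j:=G_j\cdots G_1,\qquad W_j:=C_j^*B_j,\qquad W_0:=\idn .
\]
Then $\|W_j-W_{j-1}\|=\|B_j-G_jB_{j-1}\|<2^{-j}$. So the $W_j$ converge to a
unitary $W$, which is computable because $\|W-W_j\|\le2^{-j}$.

Let $\ell(v)=j<i$. The circuits $G_{j+1},\ldots,G_i$ preserve all blocks of
level $j$, and therefore
\[
  C_jW_iX_v=G_{j+1}^*\cdots G_i^*B_iX_v=\C^{S_v}.
\]
Letting $i\to\infty$ gives $C_jWX_v\subset\C^{S_v}$, and the dimensions
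agree.
\end{pf}

\begin{proposition}[Strong Universality with a Parameter]
\label{PropParameter}
To each QTM $M$ belongs a constant $c_M$ with the following property. If
$\sigma$ has finite length and $M(\sigma,2k)$ is defined for all $k\in\N$,
then some qubit string $\sigma_M$ with $\ell(\sigma_M)\le\ell(\sigma)+c_M$
satisfies
\[
  \trd{\U(\sigma_M,k)-M(\sigma,2k)}<\frac1{2k}\qquad\text{for all }k\in\N .
\]
\end{proposition}
\begin{pf}
Fix a computable bijection $j:\N^2\to\N$. For given $m$, put
$X_\lambda:=\hr_m$. If $\ell(v)+1=j(k,t)$, put
\[
  X_{v1}:=X_v\cap L_{\code{2k}}(t),\qquad X_{v0}:=X_v\cap X_{v1}^\perp .
\]
Since $\K$ is closed under conjugation, Gaussian elimination over $\K$ gives
bases of all these spaces. So Lemma~\ref{LemStraight} applies, uniformly in
$m$. Let $Y_j$ be the union of the sets $S_{v1}$ with $\ell(v)=j-1$. Let $p$
be the following procedure, with parameter $k$.
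\begin{itemize}
\item[(1)] For $t=1,2,\ldots$ and $j=j(k,t)$, apply $C_j$, test $Y_j$, and
apply $C_j^*$. Leave the loop after the first round with answer yes.
\item[(2)] Finish by Lemma~\ref{LemFinal}, with $w=\code{2k}$, $D=W^*$ and
accuracy $1/(2k)$.
\end{itemize}

Given $\sigma$, let $m=\ell(\sigma)+1$ and
$\sigma_M:=s_p\otimes W\sigma'W^*$. This string does not depend on $k$ and
has length $\ell(\sigma)+\ell(s_p)+1$. Let $\tau_k$ be the halting time of
$M$ on $(\sigma,2k)$. Put $b_{j(k,t)}:=1$ if $t=\tau_k$, and $b_{j(k,t)}:=0$
otherwise. By Lemma~\ref{LemHalt}, the support of $\sigma'$ is contained in
$L_{\code{2k}}(t)$ in the first case and orthogonal to it in the second. By
induction on $j$, it is contained in $X_{b_1\ldots b_j}$.

Hence $C_j$ maps the support of $W\sigma'W^*$ into $\C^{S_{b_1\ldots b_j}}$.
The test of $Y_j$ is thus defined, its answer is $b_j$, and $C_j^*$ restores
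the state. The loop ends at $t=\tau_k$, and Lemmas~\ref{LemRun}
and~\ref{LemFinal} give the claim.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{ThmInvariance}]
In each inequality we may assume that the right-hand side is finite. If
$\sigma$ attains $QC_M(\rho)$, take $\sigma_M$ from
Proposition~\ref{PropParameter}. Then
$\trd{\U(\sigma_M,k)-\rho}<\frac1{2k}+\frac1{2k}$ for all $k$, which gives
the first inequality. If $\sigma$ attains $QC^\delta_M(\rho)$, take
$\sigma_M$ from Theorem~\ref{ThmUniversal}. Then
$\trd{\U(\sigma_M,\Delta-\delta)-\rho}<\Delta$, and this input has length at
most $\ell(\sigma)+c_M+\ell(\code{\Delta-\delta})$.
\end{pf}

The words $s_p$ above contain the generators from Lemma~\ref{LemZero}, and we
do not claim that these can be computed from programs for the amplitudes. The
theorems do not ask for this, but M\"uller's construction does work from such
programs alone. The next remark, which is not needed for the results above,
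recovers that feature.

\begin{remark}[Dispensing with the Generators]
In Proposition~\ref{PropParameter}, the tree can be built numerically
instead. For $\ell(v)+1=j(k,t)$ and $w=\code{2k}$, let
\[
  A:=FV\bigl((\idn-F)V\bigr)^{t-1}J_w .
\]
This contraction is isometric on $L_w(t)$ and zero on $L_w(t')$ for
$t'\ne t$. So $A^*A$ has eigenvalue $1$ on the former space and $0$ on the
latter. Let $E$ be the compression of $A^*A$ to $X_v$. Search for a rational
$\eta\in(0,1)$ such that $Z:=E-\eta\idn$ has nonzero determinant, and let
$X_{v1}$ and $X_{v0}$ be the positive and negative spectral subspaces of $Z$.

Their projectors $\frac12(\idn\pm Z^{-1}|Z|)$ are computable, by polynomial
approximation of the absolute value. The rank of each is its trace, an
integer, and a search finds that many independent columns. So
Lemma~\ref{LemStraight} applies. The support of $\sigma'$ again lies in every
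$X_{b_1\ldots b_j}$, and the rest of the proof is unchanged. Taking
$w=\lambda$ for all $k$, and running the procedure with $k=1$ and accuracy
$\delta$, gives Theorem~\ref{ThmUniversal}. In this version $s_p$ is
computable from a description of $M$. (A spectral cut-off is used for a
different purpose in~\cite[Sec.~6]{Epstein}.)
\end{remark}

\section{Summary and Perspectives}
For a fixed QTM, exact halting at a given time is a linear system over a
field with decidable equality. Strong universality follows by solving these
systems and placing the solution spaces side by side. The only error estimate
is the one in Lemma~\ref{LemFinal}. Invariance for approximation schemes
needs one geometric series in addition.

Our procedures use exhaustive search and matrices of exponential size. The
proof says nothing about whether constant overhead in length and exact
halting can be combined with the polynomial slowdown achieved in~\cite{BV}.

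\appendix
We prove Lemma~\ref{LemRun} using the following classical
facts~\cite{Bennett,Morita}, \cite[Sec.~4 and App.~B]{BV}. Call a
deterministic one-tape machine {\em reversible} if each state is entered from
one direction only and distinct rules produce distinct pairs (new state,
written symbol). Such a table can be completed so that one step permutes the
configurations. Every deterministic one-tape machine can be simulated step by
step by a reversible one, which records the rules used on a history track
growing to the right from the origin. The non-blank symbols of the latter can
be coded by $b$ bits each, for a fixed $b$, and its blank by $b$ blanks.

\begin{pf}[Proof of Lemma~\ref{LemRun}]
{\em Local commands.} Gates and tests reduce to three operations:
\begin{itemize}
\item[(i)] permute the basis states of at most three cells;
\item[(ii)] apply $\Phi_0^{\pm1}$ or $R_{01}^{\pm1}$ to one cell;
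\item[(iii)] read a cell that is in a basis state.
\end{itemize}
Indeed, identify $\Gamma$ with $\mathbb Z/3$ so that $\#$ is neutral. With
the permutations $(x,y,z)\mapsto(x,y,z+f(x,y))$ one can compute any function
of $N$ cells into a blank auxiliary cell and uncompute the intermediate
values. For a test, compute membership, read it, and uncompute it. For
$R_{xy}$, set the auxiliary cell to $0$ on $x$, to $1$ on $y$, and to $\#$ on
all other words. If it holds $1$, add $x-y$ to the word. This sends
$|x\#\rangle$ to $|x0\rangle$ and $|y\#\rangle$ to $|x1\rangle$. Now apply
$R_{01}$ to the auxiliary cell and undo the preparation. Using $\Phi_0$
instead gives $\Phi_x$.

Let $s_p$ be a self-delimiting description of $p$. One interpreter using
(i)--(iii) reads $\code a$ and $s_p$, finds $m$ by testing successive cells
for a blank, and runs $p$ on the cells after $s_p$. These first reads and
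tests are defined, because the prefix is classical and $\varphi$ has fixed
length. It remains to turn this interpreter into a QTM.

{\em Layout.} Write the classical part of the interpreter as a one-tape
machine that marks every square it visits, and make it reversible as above.
Call the result the {\em controller}. It uses only the even positions of the
output track, so each of its symbols occupies a segment of $2b$ positions.
The input track and the odd positions of the output track are quantum memory.
The row of memory cells starts at position $0$ of the input track, and
auxiliary cells lie to its left.

The control of $\U$ consists of the controller's state and three carried
cells, which are blank between commands. To execute a command, the head swaps
the operands into the carried cells, acts on them there, and swaps them back.
A cell within the current segment is reached by a fixed detour through fresh
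states. For (iii), the controller enters the member $(q,\#)$ of a triple of
states $(q,x)$, $x\in\Gamma$, and a carried symbol is added to the second
component. Each swap and each action is a unitary on the control and the
scanned position, triggered by designated states. One step of $\U$ is this
local unitary followed by one step of the controller. It is thus unitary, and
it is given by a transition function with amplitudes in $\Q(i)$.

{\em Stopping.} By swaps, the interpreter puts the result at positions
$-r,\ldots,r$ of the input track and moves the contents of all other used
memory cells to fresh odd positions of the output track. The rest of the
input track is then blank. The controller's non-blank positions form an
unbroken stretch of even positions, and its segments cover all memory used.

Starting at the blank even position just left of this stretch, the head
sweeps right and exchanges the two tracks, keeping track of parity. At the
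first even position beyond the stretch it enters the final state. The sweep
is reversible, because its first step writes $\#$ on the input track, whereas
its steps at even positions within the stretch write a bit there. Afterwards
the output track holds the result and is blank elsewhere.

In a defined run every read has a certain outcome. Hence, at each time, the
controller's state and the head position are definite. The final state of
$\U$ is that of the controller with blank carried cells. It has probability
zero until the last step and probability one at that step, which
is~(\ref{EqHalt}). Restricting $\U$ to fixed-length inputs completes the
proof.
\end{pf}

\begin{thebibliography}{99}
\bibitem{Deutsch} D. Deutsch, ``Quantum theory, the Church--Turing principle
and the universal quantum computer,'' {\em Proc. R. Soc. Lond. A}, vol. 400,
pp. 97--117, 1985.

\bibitem{BV} E. Bernstein and U. Vazirani, ``Quantum complexity theory,''
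{\em SIAM J. Comput.}, vol. 26, pp. 1411--1473, 1997.

\bibitem{BDL} A. Berthiaume, W. van Dam, and S. Laplante, ``Quantum
Kolmogorov complexity,'' {\em J. Comput. Syst. Sci.}, vol. 63, no. 2, 2001.
arXiv:quant-ph/0005018.

\bibitem{Mueller} M. M\"uller, ``Strongly universal quantum Turing machines
and invariance of Kolmogorov complexity,'' {\em IEEE Trans. Inf. Theory},
vol. 54, no. 2, 2008. arXiv:quant-ph/0605030.

\bibitem{Thesis} M. M\"uller, ``Quantum Kolmogorov complexity and the quantum
Turing machine,'' doctoral thesis, TU Berlin, 2007. arXiv:0712.4377.

\bibitem{Brudno} F. Benatti, T. Kr\"uger, M. M\"uller, R. Siegmund-Schultze,
and A. Szko\l a, ``Entropy and quantum Kolmogorov complexity: a quantum
Brudno's theorem,'' {\em Commun. Math. Phys.}, vol. 265, 2006.
arXiv:quant-ph/0506080.

\bibitem{Epstein} S. Epstein, ``Two simple proofs of M\"uller's theorem,''
2024. arXiv:2402.05328.

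\bibitem{Lemus} M. Lemus, R. Faleiro, P. Mateus, N. Paunkovi\'c, and
A. Souto, ``Quantum Kolmogorov complexity and quantum correlations in
deterministic-control quantum Turing machines,'' 2023. arXiv:2305.14252.

\bibitem{Elliott} G. A. Elliott, ``On the classification of $C^*$-algebras of
real rank zero,'' {\em J. Reine Angew. Math.}, vol. 443, pp. 179--219, 1993.

\bibitem{FS} A. Fr\"ohlich and J. C. Shepherdson, ``Effective procedures in
field theory,'' {\em Phil. Trans. R. Soc. Lond. A}, vol. 248, pp. 407--432,
1956.

\bibitem{ADH} L. M. Adleman, J. DeMarrais, and M.-D. A. Huang, ``Quantum
computability,'' {\em SIAM J. Comput.}, vol. 26, pp. 1524--1540, 1997.

\bibitem{YY} T. Yamakami and A. C. Yao,
``$\mathrm{NQP}_{\C}=\text{co-}\mathrm{C}_{=}\mathrm{P}$,''
{\em Inf. Process. Lett.}, vol. 71, 1999. arXiv:quant-ph/9812032.

\bibitem{BJKP} V. D. Blondel, E. Jeandel, P. Koiran, and N. Portier,
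``Decidable and undecidable problems about quantum automata,''
{\em SIAM J. Comput.}, vol. 34, 2005. arXiv:quant-ph/0304082.

\bibitem{NC} M. A. Nielsen and I. L. Chuang, {\em Quantum Computation and
Quantum Information}. Cambridge University Press, 2000.

\bibitem{Bennett} C. H. Bennett, ``Logical reversibility of computation,''
{\em IBM J. Res. Develop.}, vol. 17, pp. 525--532, 1973.

\bibitem{Morita} K. Morita, A. Shirasaki, and Y. Gono, ``A 1-tape 2-symbol
reversible Turing machine,'' {\em Trans. IEICE}, vol. E72, pp. 223--228,
1989.
\end{thebibliography}
\end{document}
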